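# How Often Must Nature Play? Best Responses in Pure Exploration for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal algorithms for *pure exploration* in *linear bandits* solve a game in which an agent allocates pulls and nature replies with the most confusing alternative. We ask how many of these *best responses* are needed to find an allocation within a factor $1+\varepsilon$ of optimal. In dimension $d$, the worst-case answer is $\Theta(d/\varepsilon^2)$. It drops to $\Theta(d/\varepsilon)$ for alternatives with a convex complement, a class that includes best-arm identification and transductive design. The upper bounds hold for every arm set. They contain no logarithm and do not depend on the number of arms, on the gaps, or on a bound on the parameter. The lower bounds hold for randomized methods up to $d^2/\log d$ calls, a range that is optimal up to logarithms.

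## 1 Introduction

The sample complexity of fixed-confidence pure exploration is governed by the value of a zero-sum game (Garivier & Kaufmann, 2016). For linear bandits, Degenne, Ménard, Shang & Valko (2020) turn this game into two algorithms, LinGame and LinGame-C, in which a learner proposes allocations and nature best-responds. They observe that the best response dominates the cost of a step. They also point out that the Frank–Wolfe guarantees for G-optimal design have no known counterpart for transductive design. We determine how many best responses the game requires.

**Linear bandits.** A finite set $\mathcal A$ of $A$ arms spans $\mathbb R^d$. Pulling $a$ returns $\langle\theta,a\rangle$ plus standard Gaussian noise. The parameter $\theta$ lies in a known set $\mathcal M$, and the agent seeks an answer $i^\star(\theta)$ in a finite set. An algorithm is *$\delta$-correct* if, for every $\theta\in\mathcal M$, it stops at an almost surely finite time $\tau_\delta$ and errs with probability at most $\delta$.

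**The lower bound game.** For $w$ in the simplex $\Sigma_A$, let $V_w=\sum_a w^a aa^\top$, and write $\|x\|_V^2=x^\top Vx$. For a nonempty closed set $S\not\ni0$, define
$$F_S(w)=\inf_{x\in S}\|x\|_{V_w}^2,\qquad v(S)=\max_{w\in\Sigma_A}F_S(w).$$
Let $\neg i=\{\lambda\in\mathcal M:i^\star(\lambda)\ne i\}$. When $S$ is the closure of $\neg i^\star(\theta)-\theta$, the *characteristic time* is $T^\star(\theta)=2/v(S)$. Every $\delta$-correct algorithm needs $(1-o(1))T^\star(\theta)\log(1/\delta)$ pulls on average.

**Solvers.** A *solver* knows $\mathcal A$ and accesses $S$ only through calls to nature. In a call, it submits a matrix $V\succ0$ and receives a minimizer of $\|x\|_V$ over $S$. It finally returns an allocation $w$. The *ratio* of $w$ is $v(S)/F_S(w)$, and $w$ is *$\varepsilon$-optimal* if its ratio is at most $1+\varepsilon$.

**Convex questions.** We call the question *convex* if $\mathbb R^d\setminus S$ is convex. Best-arm identification (BAI), top-$m$ identification and threshold bandits are convex when $\mathcal M$ excludes only ties. For a finite set $\mathcal B$ of nonzero vectors, the set
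$$H(\mathcal B)=\bigcup_{b\in\mathcal B}\{z:\langle b,z\rangle\ge1\}$$
also gives a convex question. Solving it is the *transductive design* problem, since $1/F_{H(\mathcal B)}(w)=\max_{b\in\mathcal B}\|b\|^2_{V_w^{-1}}$.

**Contributions.** **1)** We solve every convex question with $\lceil 8d/\varepsilon\rceil$ calls. This is our main result. **2)** We solve arbitrary questions with $\lceil12d/\varepsilon^2\rceil$ calls, by extending the barrier method of spectral sparsification to arbitrary arm sets. **3)** We prove that both rates are optimal. **4)** We obtain a $\delta$-correct algorithm within a factor $1+\varepsilon$ of asymptotic optimality, whose expected number of best responses stays bounded as $\delta\to0$.

## 2 Lower Bounds

In this section the arm set $\mathcal A_d$ is a finite set of unit vectors with the following property: for every $W\succeq0$ of trace one, some allocation satisfies $V_w\succeq(1-d^{-2})W$. Any sufficiently fine net of the sphere has this property, since it approximates $(1-d^{-2})W+d^{-3}I$ within $d^{-3}$ in operator norm.

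**Randomized solvers.** The first bound gives the rates. It is proved in Appendix B.1.

**Theorem 1.** *There is a universal $c_0>0$ such that the following holds for $d\ge2$ and $\varepsilon\le c_0$. Suppose that a randomized solver for $\mathcal A_d$ makes at most $k$ calls and, for every $S$, is $\varepsilon$-optimal with probability at least $1/2$. Then*
$$k+1\ge c_0\min\{d/\varepsilon^2,\ d^2/\log d\}.$$
*If it is only required to succeed on convex questions, then*
$$k+1\ge c_0\min\{d/\varepsilon,\ d^2/\log d\}.$$

Some cap near $d^2$ is unavoidable. The center-of-gravity method, run on the set of design matrices, always succeeds with $O(d^2\log(1/\varepsilon))$ calls (Nemirovski & Yudin, 1983).

**Deterministic solvers.** The second bound gives constants. Let $\mu_c$ be the Marchenko–Pastur law with mean $1$ and variance $c$.

**Theorem 2.** *Let $d\to\infty$ with $d/k\to c\in(0,\infty)$. Every deterministic solver for $\mathcal A_d$ that makes $k$ calls has worst-case ratio at least $(1+\sqrt c)^2-o(1)$. On convex questions, its worst-case ratio is at least*
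$$\Big(\int\sqrt x\,d\mu_c(x)\Big)^{-2}-o(1).$$

The last limit equals $9\pi^2/64$ at $c=1$, and $1+c/4+O(c^2)$ as $c\to0$.

The proof, in Appendix B.2, rests on the fact that a solver cannot distinguish $S$ from the part of $S$ that it has been shown. Any $k$ points of a random cloud have an uneven covariance, which an agent facing only those points could exploit. Against points, the gain is set by the edge of the spectrum. Against half-spaces it is set by the bulk, and is much smaller.

## 3 Algorithms

We give one solver for each class of questions. Both are deterministic and use no bound on $S$.

### 3.1 Notations

Let $\mathcal V=\{V_w:w\in\Sigma_A\}$. Let $w_G$ maximize $\log\det V_w$, and write $V_G=V_{w_G}$. The theorem of Kiefer & Wolfowitz (1960) states that $\max_a\|a\|^2_{V_G^{-1}}=d$.

For $W\succ0$, $X\succeq0$ and a parameter $\kappa>1$, set
$$R(W,X)=\operatorname{tr}\big[(W^{-1/2}XW^{-1/2})^{1/2}\big],$$
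$$G(W,X)=\operatorname{tr}(W^{-1}X)+2R(W,X)-\kappa\log\det W.$$
Both functions are convex in $W$ (Appendix C.2).

### 3.2 Algorithms

> **Algorithm 1 (arbitrary questions).** Choose coordinates in which $V_G=I$. Let $s=\sqrt{2d/k}$, $\gamma=s/(2+2s)$ and $X_0=0$. For $t=1,\dots,k$:
> 1. Let $\tilde w_t$ maximize $\operatorname{tr}(V_wX_{t-1})+2\operatorname{tr}V_w^{1/2}$, and set $w_t=(1-\gamma)\tilde w_t+\gamma w_G$.
> 2. Get a best response $x_t$ to $V_{w_t}$, and let $y_t=\|x_t\|^2_{V_{w_t}}$.
> 3. Set $X_t=X_{t-1}+\alpha_tx_tx_t^\top$ with $\alpha_t=2\gamma/y_t$.
>
> Return the $w_t$ with the largest $y_t$.

> **Algorithm 2 (convex questions).** Let $X_0=0$. For $t=1,\dots,k$:
> 1. Let $w_t$ minimize $G(V_w,X_{t-1})$.
> 2. Get a best response $x_t$ to $V_{w_t}$. Let $y_t=\|x_t\|^2_{V_{w_t}}$ and $u_t=V_{w_t}x_t/\sqrt{y_t}$.
> 3. Set $X_t=X_{t-1}+\alpha_tu_tu_t^\top$, where $\alpha_t>0$ solves $R(V_{w_t},X_t)=R(V_{w_t},X_{t-1})+1$.
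>
> Return the $w_t$ with the largest $y_t$.

**Mixing with the G-optimal design.** The stability of the learner in Algorithm 1 depends on the quadratic form $V^{1/2}$, where $V=V_{\tilde w_t}$. This form need not be a design matrix. It is however dominated by the design matrix $(V+V_G)/2$, and mixing lets nature's response control it.

**Theorem 3.** *For every $\mathcal A$, $S$ and $k\ge1$, the output $w$ of Algorithm 1 satisfies*
$$v(S)\le v(\{x_1,\dots,x_k\})\le\Big(1+\sqrt{2d/k}\Big)^2F_S(w).$$
*In particular, for $\varepsilon\le1$ it is $\varepsilon$-optimal when $k\ge12d/\varepsilon^2$.*

By Theorem 2, for any fixed target ratio, no deterministic solver saves more than a factor $2+o(1)$ in calls as $d\to\infty$.

**Using convexity.** For a convex question, a response reveals that the whole half-space
$$H_t=\{z:\langle u_t,z\rangle\ge\sqrt{y_t}\}$$
lies in $S$. The first term of $G$ follows the leader against these half-spaces. The second term sets the step size: each step gains about two units through it and loses at most one through the movement of the leader. The third term secures that gain when the design changes a lot.

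**Theorem 4.** *Let $\varepsilon\le1$, $\kappa=2$ and $k\ge8d/\varepsilon$. For every $\mathcal A$ and every convex question, the output $w$ of Algorithm 2 satisfies*
$$v(S)\le v(H_1\cup\dots\cup H_k)\le(1+\varepsilon)F_S(w).$$
*With $\kappa=\varepsilon^{-1/2}$, it suffices to take $k=(1+o(1))d/\varepsilon$ as $\varepsilon\to0$, uniformly in $d$.*

The constant in the last statement is within a factor $4$ of Theorem 2. Theorems 3 and 4 are proved in Appendix C.

**Remark 1.** For transductive design, a call is one maximization of $\|b\|_{V^{-1}}$ over $\mathcal B$, and $H_t$ is the half-space of the maximizer. Thus $\lceil8d/\varepsilon\rceil$ maximizations give an $\varepsilon$-optimal design, together with a subset of $\mathcal B$ that certifies it. For BAI, the algorithm finds at most $\lceil8d/\varepsilon\rceil$ competitors that determine $T^\star(\theta)$ up to a factor $1+\varepsilon$.

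### 3.3 Unknown parameter

Inserting either solver in an explore-then-verify scheme gives the following result, proved in Appendix D. The set $\mathcal M$ may be unbounded.

**Theorem 5.** *Assume $0<T^\star<\infty$ on $\mathcal M$, and fix $\varepsilon\le1$. Let $k=\lceil12d/\varepsilon^2\rceil$, or $k=\lceil8d/\varepsilon\rceil$ if the closure of every $\neg i$ has a convex complement. There is a $\delta$-correct algorithm, computing $Q_\delta$ best responses in total, such that for all $\theta\in\mathcal M$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le(1+\varepsilon)T^\star(\theta),\qquad\limsup_{\delta\to0}\mathbb E_\theta[Q_\delta]\le k.$$

## 4 Related Work

**Game-based sampling rules.** LinGame, which builds on Degenne et al. (2019), computes one best response per sample. Suppose that the arms have norm at most $L$ and the parameters norm at most $M$. Its regret bound then certifies accuracy $\varepsilon$ after order $(L^2M^2T^\star)^2\log(A)/\varepsilon^2$ rounds. For BAI, Jedra & Proutière (2020) avoid boundedness by solving the design problem exactly at sparse times. Katz-Samuels et al. (2020) count calls to a linear maximization oracle, for a different design objective. The scheme behind Theorem 5 is due to Karnin (2016) and Chen et al. (2017).

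**General solvers.** Width-independent multiplicative weights need $O(A\log(A)/\varepsilon^2)$ calls (Garg & Könemann, 2007). To our knowledge, the best earlier bound for all arm sets that depends only on $d$ and $\varepsilon$ is the cutting-plane bound $O(d^2\log(1/\varepsilon))$. At fixed accuracy we improve it by a factor $d$.

**Spectral sparsification.** The potential in Algorithm 1 is the barrier of Batson et al. (2012), in the regularized form of Allen-Zhu et al. (2015). Elbassioni et al. (2022) give related oracle methods for packing and covering semidefinite programs. These works let the agent use any positive semidefinite matrix of given trace. What Theorem 3 adds is the use of the Kiefer–Wolfowitz theorem to stay within the designs of an arbitrary arm set.

**Optimal design.** For $\mathcal B=\mathcal A$, Frank–Wolfe methods take $O(d/\varepsilon)$ steps after an initial phase (Khachiyan, 1996; Kumar & Yıldırım, 2005). Their analysis uses the equivalence with D-optimality, which fails for general $\mathcal B$. The square root of the transductive value is a 2-summing norm, and Tomczak-Jaegermann (1979) showed that $d$ vectors determine such a norm up to a constant. The trace of a square root also serves as a potential in AdaGrad (Duchi et al., 2011), in a fixed geometry. In Algorithm 2 it is measured in the geometry of the design being optimized.

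**Lower bounds.** Klein & Young (2015) bound iteration counts through the support size of strategies in random games, and Theorem 2 follows that idea. Theorem 1 uses the leave-one-out argument of Clarkson (1995), and perturbations of the identity as in ellipsoid fitting (Potechin et al., 2023).

## 5 Conclusion

A design matrix has order $d^2$ entries, yet at fixed accuracy the lower bound game is solved by order $d$ best responses. Convexity of the question reduces the dependence on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

We count only calls to nature. Each of our rounds also solves a convex program over the allocations, so it costs more than a Frank–Wolfe step. The lower bounds treat the question as a black box and use exponentially many arms. Whether polynomially many arms allow better rates is open, as is the removal of the remaining factors $2$ and $4$.

## A Outline

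Appendix B proves the lower bounds, Appendix C analyzes the two solvers, and Appendix D proves Theorem 5. We use the following standard facts. The first three are in Vershynin (2018), and the fourth is the theorem of Marchenko & Pastur (1967).

- **(F1)** Let $z_1,\dots,z_n\in\mathbb R^d$, with $n\ge d$, be independent and either standard Gaussian or uniform on the sphere of radius $\sqrt d$. With probability at least $1-2e^{-d}$, we have $\|\frac1n\sum_jz_jz_j^\top-I\|\le C_1\sqrt{d/n}$, where $C_1$ is universal.
- **(F2)** A sum of $n$ independent centered variables of sub-exponential norm at most $K$ exceeds $t$ in absolute value with probability at most $2\exp(-\Omega(\min\{t^2/(nK^2),t/K\}))$.
- **(F3)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.
- **(F4)** If $d/m\to c$, the spectral distribution of $\frac1m\sum_{j\le m}z_jz_j^\top$, for independent standard Gaussian $z_j$, converges weakly in probability to $\mu_c$. The right edge of $\mu_c$ is $(1+\sqrt c)^2$.

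## B Proofs of the Lower Bounds

A finite set $P$ of nonzero vectors defines two games, both at $\theta=0$. The game $S=P$ asks whether the parameter is $0$ or lies in $P$. The game $S=H(P)$ is a transductive threshold problem. In both, $F_S(w)$ is the minimum over $p\in P$ of a *payoff*. It equals $\|p\|^2_{V_w}$ in the first game. In the second it is $\inf\{\|z\|^2_{V_w}:\langle p,z\rangle\ge1\}$, which equals $1/\|p\|^2_{V_w^{-1}}$ when $V_w\succ0$.

Nature answers a call by *picking* a point of least payoff, with ties broken lexicographically. We also let nature pick a point against the final output. A run then picks at most $k+1$ points.

**Lemma 1.** *Fix the random seed of the solver. If $P'\subseteq P$ contains all points picked in the run on $P$, then the run on $P'$ returns the same $w$, with the same value $F_S(w)$.*

*Proof.* By induction on the calls, the solver submits the same matrix and nature picks the same point. The same holds for the final pick. ∎

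Let $\bar v$ be the value when the agent may play any $W\succeq0$ of trace one. By the choice of $\mathcal A_d$,
$$(1-d^{-2})\bar v\le v\le\bar v.\tag{1}$$

### B.1 Proof of Theorem 1

We may assume that $d$ is large, since otherwise the claim is empty for small $c_0$. Let $P$ consist of $n$ independent uniform unit vectors, where $d\le n\le c_1d^2/\log d$ and $c_1$ is a small constant.

**The value is large.** Let $E=\sum_jp_jp_j^\top-\frac ndI$, so that $\operatorname{tr}E=0$. We have
$$p_j^\top Ep_j=1-\frac1d+\sum_{l\ne j}\Big(\langle p_l,p_j\rangle^2-\frac1d\Big).$$
Given $p_j$, the summands are independent, centered and of sub-exponential norm $O(1/d)$. By (F1), (F2) and a union bound, with probability at least $0.9$,
$$\|E\|\le C_1\sqrt{n/d},\qquad \tfrac12\le p_j^\top Ep_j\le\tfrac32\quad\text{for all }j.$$
On this event, $\operatorname{tr}E^2=\sum_jp_j^\top Ep_j\le3n/2$.

In the first game, play $W=(I+E/\|E\|)/d$. Every payoff is at least $\big(1+\sqrt{d/n}/(2C_1)\big)/d$.

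In the second game, let $\beta=\min\{\frac1{12},\frac1{2C_1}\}\,d/n$, so that $\beta\|E\|\le1/2$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,
$$\operatorname{tr}(I-\beta E)^{-1}\le d+3\beta^2n\le d(1+\beta/4).$$
Play $W$ proportional to $(I-\beta E)^{-1}$. Then
$$\|p_j\|^2_{W^{-1}}\le d(1+\beta/4)(1-\beta/2)\le d(1-\beta/4).$$

With (1), we get for a universal $c_2>0$, with probability at least $0.9$,
$$v(P)\ge\frac{1+c_2\sqrt{d/n}}d,\qquad v(H(P))\ge\frac{1+c_2\,d/n}d.\tag{2}$$

**The solver gains nothing.** Let $p_0$ be a fresh uniform unit vector and $B$ a symmetric matrix. The sign of $p_0^\top Bp_0-\operatorname{tr}(B)/d$ is that of a centered Gaussian quadratic form $Y$. Such a form satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$, so Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/15$. Since $\mathbb EY_+=\mathbb EY_-=\mathbb E|Y|/2$, Cauchy–Schwarz shows that both $\{Y\le0\}$ and $\{Y\ge0\}$ have probability at least $1/60$.

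Apply this to $B=V_w$, of trace one, or to $B=V_w^{-1}$, of trace at least $d^2$. In either game, the payoff of $p_0$ against a fixed $w$ is at most $1/d$ with probability at least $1/60$. If $V_w$ is singular, its payoff in the second game is almost surely zero.

Let $w$ be the output on $P$. Suppose that $F_S(w)>1/d$ and that $p_0$ has payoff at most $1/d$ against $w$. Then $p_0$ must be picked in the run on $P\cup\{p_0\}$, by Lemma 1. By exchangeability, it is picked with probability at most $(k+1)/(n+1)$. Hence
$$\mathbb P\big(F_S(w)>1/d\big)\le60\,\frac{k+1}{n+1}.\tag{3}$$

**Conclusion.** Take $n=\lfloor c_3\min\{d/\varepsilon^2,d^2/\log d\}\rfloor$ in the first game, and replace $\varepsilon^2$ by $\varepsilon$ in the second. For $c_3$ small, the relevant bound in (2) exceeds $(1+\varepsilon)/d$. For $c_0$ small, $n\ge d$. If $k+1\le n/600$, then (2) and (3) show that the solver fails with probability at least $0.8$ on the random instance. It therefore does so on some fixed instance. ∎

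### B.2 Proof of Theorem 2

For weights $q$ on $P$, let $C_q=\sum_jq_jp_jp_j^\top$. The minimax theorem and the identity $\inf_{\operatorname{tr}W=1}\operatorname{tr}(W^{-1}C)=(\operatorname{tr}C^{1/2})^2$ give
$$\bar v(P)=\min_q\lambda_{\max}(C_q),\qquad\frac1{\bar v(H(P))}=\max_q\big(\operatorname{tr}C_q^{1/2}\big)^2,\tag{4}$$
where $q$ ranges over probability vectors.

Fix a small $\eta>0$ and set $m=k+1$. Let $P$ be the columns of a standard Gaussian $d\times n$ matrix $Z$, where $n=Kd$ and $K$ is a large constant. With probability tending to one, all $\|p_j\|^2$ lie in $[d/2,2d]$ and, by (F1), $\|ZZ^\top/n-I\|\le\eta$. Taking $q$ uniform in (4) yields
$$v(P)\le1+\eta,\qquad v(H(P))\le\frac1{(1-\eta)d^2}.\tag{5}$$
We now bound from below the value of every subset of at most $m$ points.

**Uniform concentration.** Let $\mathcal Q$ be the set of $q\in[0,1/(\eta d)]^n$ with sum at most one and at most $m$ nonzero entries. Let $h_1(q)^2$ be the mean of the $\lceil\eta d\rceil$ largest eigenvalues of $C_q$, and let $h_2(q)=\operatorname{tr}(C_q^{1/2})/d$.

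Each $h_i$ is a norm of $Z\operatorname{diag}(\sqrt q)$, bounded by the Frobenius norm divided by $\sqrt{\eta d}$. For fixed $q\in\mathcal Q$, it is therefore $1/(\eta d)$-Lipschitz in $Z$. By (F3), it deviates from its mean by $\eta$ with probability at most $2e^{-\eta^4d^2/2}$.

On the event above, $h_i$ is $\sqrt{2/\eta}$-Lipschitz in $\sqrt q$, and so is its mean. The vectors $\sqrt q$ have an $\eta^2$-net of size at most $(3/\eta^2)^n=e^{O(d)}$. Thus, with probability tending to one,
$$|h_i(q)-\mathbb Eh_i(q)|\le2\eta\quad\text{for all }q\in\mathcal Q,\ i=1,2.$$
Below, $\bar q$ denotes the uniform distribution on $m$ indices.

**The edge.** Define $\lambda_\eta$ by $\mu_c([\lambda_\eta,\infty))=2\eta$. The function $\mathbb Eh_1^2$ is convex and permutation invariant. For a probability vector $q\in\mathcal Q$, it follows from (F4) that
$$\mathbb Eh_1(q)^2\ge\mathbb Eh_1(\bar q)^2\ge\lambda_\eta-o(1).$$
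The variance of $h_1(q)$ is $O(d^{-2})$, so $\lambda_{\max}(C_q)\ge(\sqrt{\lambda_\eta}-3\eta)^2$ for large $d$. If instead some $q_j$ exceeds $1/(\eta d)$, then $\lambda_{\max}(C_q)\ge1/(2\eta)$, which is larger. Hence every $P'\subseteq P$ with $|P'|\le m$ satisfies
$$\bar v(P')\ge(\sqrt{\lambda_\eta}-3\eta)^2.\tag{6}$$

**The bulk.** The function $\mathbb Eh_2$ is concave, nondecreasing and permutation invariant, so it is at most $\mathbb Eh_2(\bar q)$ on $\mathcal Q$. This tends to $\int\sqrt x\,d\mu_c$, by (F4) and $\mathbb E\operatorname{tr}C_{\bar q}=d$.

A probability vector has at most $\eta d$ entries above $1/(\eta d)$. The corresponding columns form a matrix of rank at most $\eta d$ and Frobenius norm at most $\sqrt{2d}$. They add at most $\sqrt{2\eta}$ to $h_2$. Hence, for $|P'|\le m$,
$$\bar v(H(P'))\ge d^{-2}\Big(\int\sqrt x\,d\mu_c+3\eta+\sqrt{2\eta}\Big)^{-2}.\tag{7}$$

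**Conclusion.** Fix $P$ satisfying (5)–(7), run the solver on it, and let $P'$ be the set of picked points. By Lemma 1, the value attained on the instance $P'$ obeys the upper bound (5). The optimal value on $P'$ is bounded below by (1) together with (6) or (7). Let $d\to\infty$ and then $\eta\to0$, so that $\lambda_\eta\to(1+\sqrt c)^2$. ∎

## C Proofs for the Number of Calls

In both algorithms $y_t=F_S(w_t)>0$. Write $y=\max_ty_t$, the value of the output. Shrinking $S$ can only increase $v(S)$.

### C.1 Proof of Theorem 3

Define
$$\Psi_t=\max_{W\in\mathcal V}\big\{\operatorname{tr}(WX_t)+2\operatorname{tr}W^{1/2}\big\}.$$
Since $V_G=I$, every $W\in\mathcal V$ has trace at most $d$. Therefore $\Psi_0\le2d$.

**Lemma 2.** *For every $t$, $\Psi_t\le\Psi_{t-1}+s$.*

*Proof.* Write $V=V_{\tilde w_t}$, $x=x_t$ and $\alpha=\alpha_t$. We have $V\succ0$, since otherwise moving to $(1-h)V+hI$ would gain at least $2\sqrt h-O(h)$. First-order optimality gives
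$$\operatorname{tr}\big[(W-V)(X_{t-1}+V^{-1/2})\big]\le0\quad\text{for all }W\in\mathcal V.\tag{8}$$
By the choice of $\gamma$,
$$\frac1\alpha=\frac{x^\top Vx}s+x^\top\frac{V+I}2x\ge\frac{x^\top Vx}s+x^\top V^{1/2}x.$$
Thus $B=V^{-1/2}-\alpha xx^\top$ is positive definite. By the Sherman–Morrison formula,
$$\operatorname{tr}B^{-1}=\operatorname{tr}V^{1/2}+\frac{\alpha\,x^\top Vx}{1-\alpha\,x^\top V^{1/2}x}\le\operatorname{tr}V^{1/2}+s.$$
Expanding $\|B^{1/2}W^{1/2}-B^{-1/2}\|_F^2\ge0$ gives $2\operatorname{tr}W^{1/2}\le\operatorname{tr}(WB)+\operatorname{tr}B^{-1}$. For $W\in\mathcal V$ we obtain
$$\operatorname{tr}(WX_t)+2\operatorname{tr}W^{1/2}\le\operatorname{tr}\big[W(X_{t-1}+V^{-1/2})\big]+\operatorname{tr}V^{1/2}+s.$$
By (8), the right side is at most $\Psi_{t-1}+s$. ∎

Let $v'=v(\{x_1,\dots,x_k\})$. Since $\sum_t\alpha_t\ge2\gamma k/y$,
$$\frac{2\gamma k}y\,v'\le\max_{W\in\mathcal V}\operatorname{tr}(WX_k)\le\Psi_k\le2d+sk=ks(1+s).$$
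As $2\gamma=s/(1+s)$, this reads $v'\le(1+s)^2y$. If $k\ge12d/\varepsilon^2$ and $\varepsilon\le1$, then $(1+s)^2\le(1+\varepsilon/\sqrt6)^2\le1+\varepsilon$. ∎

### C.2 Proof of Theorem 4

**Lemma 3.** *For a convex question, $H_t\subseteq S$ and $\|u_t\|_{V_{w_t}^{-1}}=1$.*

*Proof.* The open convex set $\mathbb R^d\setminus S$ contains the ellipsoid $\{z:\|z\|^2_{V_{w_t}}<y_t\}$ and misses $x_t$. Some hyperplane through $x_t$ has this open set strictly on one side. That hyperplane supports the ellipsoid at $x_t$, so it is the boundary of $H_t$. The second claim follows from the definition of $u_t$. ∎

**Lemma 4.** *The function $R(\cdot,X)$ is convex. Let $X'=X+\alpha uu^\top$ with $\alpha\ge0$, and set $\Delta(W)=R(W,X')-R(W,X)$. If $0\prec W\preceq rV$, then $\Delta(W)\ge\Delta(V)/\sqrt r$.*

*Proof.* For $X\succ0$, we have $R(W,X)=\operatorname{tr}[(X^{-1/2}WX^{-1/2})^{-1/2}]$. This is the trace of a convex function of a linear image of $W$, hence convex. The singular case follows by continuity.

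From $\sqrt x=\frac1\pi\int_0^\infty\log(1+x/h^2)\,dh$ and the matrix determinant lemma,
$$\Delta(W)=\frac1\pi\int_0^\infty\log\big(1+\alpha\,u^\top(X+h^2W)^{-1}u\big)\,dh.$$
So $\Delta$ is nonincreasing in the semidefinite order and homogeneous of degree $-1/2$. ∎

For $u\ne0$, the integral increases continuously from $0$ to $\infty$ with $\alpha$, so $\alpha_t$ is well defined. The minimum
$$\Phi_t=\min_{W\in\mathcal V,\ W\succ0}G(W,X_t)$$
is attained, because $-\log\det W$ diverges at singular matrices.

**Lemma 5.** *For every $t$, $\Phi_t\ge\Phi_{t-1}+\alpha_t+g_\kappa$, where $g_\kappa=2-\kappa\log\frac\kappa{\kappa-1}$.*

*Proof.* Applying the same congruence to $W$ and $X$ changes $G$ only by a constant. We may therefore assume $V_{w_t}=I$. Write $X=X_{t-1}$ and $X'=X_t$, so that $\operatorname{tr}X'=\operatorname{tr}X+\alpha_t$ by Lemma 3. Fix a positive definite $W\in\mathcal V$ and let $r=\lambda_{\max}(W)$.

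Since $I$ minimizes $G(\cdot,X)$ over a convex set, $G(W,X)-\Phi_{t-1}$ is at least the sum of the Bregman divergences of the three convex terms of $G$. We drop the second and keep only the top eigenvalue in the third:
$$G(W,X)-\Phi_{t-1}\ge\operatorname{tr}(W^{-1}X)+\operatorname{tr}(WX)-2\operatorname{tr}X+\kappa(r-1-\log r).$$
By Lemma 4 and the choice of $\alpha_t$, we have $\Delta(W)\ge1/\sqrt r$. Hence
$$G(W,X')-\Phi_{t-1}\ge\Big[\operatorname{tr}(W^{-1}X')+\operatorname{tr}(WX)-2\operatorname{tr}X\Big]+\Big[\frac2{\sqrt r}+\kappa(r-1-\log r)\Big].$$

Let $D=X'^{1/2}-X^{1/2}$. Operator monotonicity of the square root gives $D\succeq0$, and $\operatorname{tr}D=1$ by the choice of $\alpha_t$. Thus $\|D\|_F\le1$. Expanding $\|W^{-1/2}X'^{1/2}-W^{1/2}X^{1/2}\|_F^2\ge0$ shows that the first bracket is at least
$$2\operatorname{tr}(X'^{1/2}X^{1/2})-2\operatorname{tr}X=\operatorname{tr}X'-\operatorname{tr}X-\|D\|_F^2\ge\alpha_t-1.$$

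Since $2/\sqrt r\ge3-r$, the second bracket is at least $2+(\kappa-1)(r-1)-\kappa\log r$. This is smallest at $r=\kappa/(\kappa-1)$, where it equals $1+g_\kappa$. ∎

**Conclusion.** Let $S'=H_1\cup\dots\cup H_k$, a subset of $S$ by Lemma 3. Suppose that $v(S')>(1+\varepsilon)y$, and let $w'$ be optimal for $S'$. For $0<\varepsilon'<\varepsilon$, set
$$\rho=\frac{\varepsilon-\varepsilon'}{1+\varepsilon},\qquad W=(1-\rho)V_{w'}+\rho V_G.$$
For every $t$,
$$\frac{y_t}{\|u_t\|^2_{W^{-1}}}=\min_{x\in H_t}\|x\|_W^2\ge(1-\rho)v(S')\ge(1+\varepsilon')y_t.$$
Therefore $z=\operatorname{tr}(W^{-1}X_k)$ satisfies $(1+\varepsilon')z\le\sum_t\alpha_t$.

By Cauchy–Schwarz, $R(W,X_k)\le\sqrt{dz}$. Also $W\succeq\rho V_G$ and $\Phi_0=-\kappa\log\det V_G$. Summing Lemma 5 over $t$ gives
$$g_\kappa k\le G(W,X_k)-\Phi_0-\sum_t\alpha_t\le2\sqrt{dz}-\varepsilon'z+\kappa d\log\frac1\rho\le\frac d{\varepsilon'}+\kappa d\log\frac{1+\varepsilon}{\varepsilon-\varepsilon'}.\tag{9}$$

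Take $\kappa=2$ and $\varepsilon'=\varepsilon/2$. Since $\varepsilon\log(2+2/\varepsilon)\le\log4$ on $(0,1]$, inequality (9) implies
$$k\le\frac{2+2\log4}{2-2\log2}\cdot\frac d\varepsilon<\frac{8d}\varepsilon,$$
a contradiction.

For the last statement, take $\kappa=\varepsilon^{-1/2}$ and $\varepsilon'=\varepsilon-\varepsilon^2$. Then $g_\kappa\to1$, and the right side of (9) is $(1+o(1))d/\varepsilon$. ∎

## D Proof for the Sample Complexity

**The algorithm.** It runs independent phases $j=1,2,\dots$, with $\ell_j=j+\log(1/\delta)$ and $\zeta_j=\ell_j^{-1/8}$.

1. Pull each arm of a fixed basis $\lceil\sqrt{\ell_j}\rceil$ times, and form the least squares estimate $\hat\theta$. Let $i$ be an answer whose set of parameters is closest to $\hat\theta$.
2. Run the solver with $k$ calls on the closure $S$ of $\neg i-\hat\theta$. Let $w$ be its output, for which $V_w\succ0$, and let $r=\sqrt{F_S(w)}$. Abandon the phase if the first response is $0$ or if $r\le2\zeta_j$.
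3. Let $m=(\sqrt d+\sqrt{2\ell_j})^2/(r-\zeta_j)^2$. Pull each arm $\lceil mw^a\rceil$ times, and form the least squares estimate $\tilde\theta$ from these pulls. Stop and return $i$ if $\|\tilde\theta-\hat\theta\|_{V_w}\le\zeta_j$.

**Correctness.** Given steps 1 and 2, $\sqrt m\,\|\tilde\theta-\theta\|_{V_w}$ is bounded by the norm of a standard Gaussian vector in $\mathbb R^d$. If $i\ne i^\star(\theta)$, then $\|\theta-\hat\theta\|_{V_w}\ge r$, so stopping forces $\|\tilde\theta-\theta\|_{V_w}\ge r-\zeta_j$. By (F3), this has probability at most $e^{-\ell_j}=\delta e^{-j}$. These probabilities sum to less than $\delta$.

**Pulls and calls.** Below, $c$ and $C$ are positive constants that do not depend on $j$ or $\delta$. Phase $j$ always uses at most $k$ calls and $C\ell_j^{5/4}$ pulls.

The event $\max_a|\langle a,\hat\theta-\theta\rangle|\le\zeta_j/2$ fails with probability at most $Ce^{-c\ell_j^{1/4}}$. Suppose that it holds and that $\ell_j$ is large. Then $i=i^\star(\theta)$, because $T^\star(\theta)<\infty$ puts $\theta$ at positive distance from its alternative. By the triangle inequality,
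$$\Big|\sqrt{v(S)}-\sqrt{2/T^\star(\theta)}\Big|\le\zeta_j/2.$$
Theorem 3 or 4 gives $v(S)/(1+\varepsilon)\le r^2\le v(S)$. So the phase is not abandoned, and
$$c\,\ell_j\le m\le(1+\varepsilon+o(1))\,T^\star(\theta)\,\ell_j.$$
The algorithm then stops unless $\|\tilde\theta-\theta\|_{V_w}>\zeta_j/2$, which has probability at most $Ce^{-c\ell_j^{3/4}}$.

Phase $j$ therefore fails to stop with probability at most $Ce^{-c\ell_j^{1/4}}$. In particular, $\tau_\delta$ is almost surely finite. Moreover,
$$\mathbb E_\theta[\tau_\delta]\le(1+\varepsilon+o(1))\,T^\star(\theta)\,\ell_1+C\sum_{j\ge1}\ell_{j+1}^{5/4}e^{-c\ell_j^{1/4}},$$
$$\mathbb E_\theta[Q_\delta]\le k\Big(1+C\sum_{j\ge1}e^{-c\ell_j^{1/4}}\Big).$$
Both sums vanish as $\delta\to0$, which proves Theorem 5. ∎
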